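# Worst-Case Moment Bounds for Cryo-EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cryo-electron microscopy (cryo-EM), a three-dimensional structure is learned from noisy projections taken in unknown random directions. At high noise, the sample complexity is governed by the number of image moments needed to determine the structure. Existing guarantees concern generic structures, and no bound valid for all structures was known. We prove that every structure of angular bandlimit $L$ is determined, up to rotation and reflection, by its moments of order $O(L^2)$, and that some structures require order $2L-1$. We improve the upper bound to $O(L)$ unless the top harmonics on every radial shell belong to explicit five-parameter families. Outside that class, the worst-case sample complexity at noise level $\sigma$ is therefore $\sigma^{\Theta(L)}$. We also deduce that every compactly supported volume is identifiable from the law of its projections.

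## 1 Introduction

Estimating a signal from observations that have each been transformed by an unknown group element is a basic latent variable problem (Bandeira et al., 2023). Its best known instance is cryo-EM, where the signal is a molecule and each observation is a noisy projection in an unknown direction.

When the noise level $\sigma$ is large, the difficulty of the problem is algebraic. If $k$ is the lowest order at which the moments of the clean images determine the structure, then about $\sigma^{2k}$ images are needed. A long line of work studies recovery of *generic* structures with $k=3$. Genericity is a real restriction, since molecules with a point-group symmetry form a lower-dimensional set.

For randomly shifted functions on a circle, the worst case is understood: bandlimit $L$ calls for $2L-1$ moments (Bandeira et al., 2020). For cryo-EM, to our knowledge, no worst-case upper bound was known. Even finiteness does not follow from invariant theory, because the moments of projections span only part of the rotation invariants. We answer this question. Our main results are:

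1. Every signal of bandlimit $L$ is determined by moments of order $O(L^2)$, for any number of radial shells, and order $2L-1$ can be necessary (Theorems 1 and 2).
2. Order $O(L)$ suffices when a top harmonic on some shell has three distinct Maxwell axes. This is tight up to a constant (Theorem 7).
3. Every compactly supported volume is identifiable from its random projections (Corollary 9).

### 1.1 Related Work

**Moments in cryo-EM.** The method of moments for cryo-EM is due to Kam (1980). Bandeira et al. (2023) relate it to sample complexity. Fan et al. (2024) prove generic local identifiability at order three, and Balanov et al. (2026b) study constructive recovery at that order. Without the projection, generic or smoothed recovery is treated by Liu and Moitra (2021) and Bendory et al. (2025). Balanov et al. (2026a) show that projected moments determine unprojected ones up to order equal to the dimension of the image. For cryo-EM this transfers only two moments.

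**Identifiability.** Panaretos (2009, Theorem 3.1) states that non-congruent bounded centered densities on a ball always have mutually singular projection laws, and infers identifiability. That statement fails for ellipsoids (Section 3.2). We prove identifiability by a different argument, and show that singularity holds outside an explicit family.

### 1.2 Notation

A *signal* is a function $f:S^2\to\mathbb R^R$ whose coordinates are combinations of spherical harmonics of degree at most $L$. It represents the Fourier transform of a real volume on $R$ spheres, encoded as real part plus imaginary part. Signals are *congruent* if they differ by an element of $O(3)$.

A *frame* is an orthonormal pair $g=(e_1,e_2)$, with normal $n=e_1\times e_2$. By the Fourier slice theorem, the clean image is the *slice*
$$S_f(g)(\theta)=f(e_1\cos\theta+e_2\sin\theta).$$
Frames are uniformly distributed. We write $f\sim_k\tilde f$ if $\mathbb E\,\Psi(S_f(g))=\mathbb E\,\Psi(S_{\tilde f}(g))$ for every polynomial $\Psi$ of degree at most $k$ in the Fourier coefficients of the slice. Let $D(L)$ be the least $k$ such that, for every $R$, the relation $f\sim_k\tilde f$ implies congruence.

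Put $q(x)=x\cdot x$, and split every coordinate of $f$ into its even and odd parts. Each nonconstant part is the restriction of a homogeneous form $F$ of some degree $d\le L$ with $q\nmid F$. We call these forms the *components* of $f$. If $f\sim_2\tilde f$, then their constant parts agree and their components have equal degrees, so we discard the constant parts. With $w=e^{i\theta}$ and $\xi_\pm=(e_1\mp ie_2)/2$, the slice of $F$ is
$$F(w\xi_++w^{-1}\xi_-)=\sum_{j=0}^d c_j\,w^{d-2j}.\tag{1}$$
No $c_j$ vanishes identically; see (3) below.

By the Maxwell–Sylvester theorem (Sylvester, 1876), $F\equiv c\prod_i\ell_i^{A_i}\pmod q$ for pairwise non-proportional real linear forms $\ell_i$. These are the *axes* of $F$. They depend only on its top harmonic.

Complex frames form the group $G=SO_3(\mathbb C)$, in which real frames are Zariski dense. The *slice variety* $Z_f$ is the Zariski closure of $S_f(G)$. Implied constants are absolute, except in Section 3.1.

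## 2 Bounds on the Number of Moments

### 2.1 Lower Bound

**Theorem 1.** *For $L\ge3$ we have $D(L)\ge 2L-1$, already with one shell.*

The proof places on the sphere the pair of coprime frequencies used by Bandeira et al. (2020).

*Proof.* Let $z=x_1+ix_2$ and $f_{\alpha,\beta}=\operatorname{Re}(\alpha z^L+\beta z^{L-1})$. A moment of order $k$ is a polynomial of degree $k$ in $\alpha,\bar\alpha,\beta,\bar\beta$. It is invariant under rotation about the $x_3$-axis, so each of its monomials $\alpha^{a}\bar\alpha^{a'}\beta^{b}\bar\beta^{b'}$ satisfies $(a-a')L+(b-b')(L-1)=0$. For $k<2L-1$ this forces $a=a'$ and $b=b'$. Hence all $f_{1,\beta}$ with $|\beta|=1$ share these moments.

A congruence between two of them preserves $\operatorname{Re}z^L$, so it permutes the $L$ maxima of that function. These maxima span a plane, so there are finitely many such maps. The family therefore contains non-congruent signals. ∎

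### 2.2 Upper Bound

**Theorem 2.** *There is an absolute constant $C$ such that $D(L)\le\max\{256L^2,\,CL\}$.*

We first pass from moments to equations, by averaging a nonnegative polynomial that vanishes on all slices of one signal. Hordan et al. (2026) use this device, with interpolated indicator polynomials, to separate point clouds.

**Lemma 3.** *If $f\sim_{2k}\tilde f$, then the same polynomials of degree at most $k$ vanish on $Z_f$ and on $Z_{\tilde f}$.*

*Proof.* A polynomial $\Psi$ vanishes on $Z_f$ if and only if $\mathbb E|\Psi(S_f(g))|^2=0$. ∎

**Proposition 4.** *If $f\sim_{256L^2}\tilde f$, then $Z_f=Z_{\tilde f}$.*

*Proof.* Let $I(u)$ list the monomials of degree at most four and total frequency zero in the Fourier coefficients of a slice $u$. These are invariant under in-plane rotation, so $I(S_f(g))$ is a polynomial of degree at most $4L$ in $n$. By Bézout's inequality, $\overline{I(Z_f)}$ has degree at most $2(4L)^2$. A variety of degree $\Delta$ is the zero set of polynomials of degree at most $\Delta$ (Heintz, 1983). Lemma 3 now gives $\overline{I(Z_f)}=\overline{I(Z_{\tilde f})}$.

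Thus for generic $u\in Z_f$ there is $\tilde u\in Z_{\tilde f}$ with $I(u)=I(\tilde u)$, and all coefficients in (1) are nonzero. Consider the ratios of corresponding coefficients of $\tilde u$ and $u$. The monomials of degree at most two show that the ratio $\rho_m$ depends only on the frequency $m$, with $\rho_0=1$ and $\rho_{-m}=\rho_m^{-1}$. The quartic monomials show that $\rho_{m+2}/\rho_m$ is constant.

Hence $\rho_m=\lambda^m$ for some $\lambda\neq0$, that is, $\tilde u(w)=u(\lambda w)$. Slice varieties are invariant under this substitution, so $u\in Z_{\tilde f}$. The reverse inclusion is symmetric. ∎

Call $f$ *exceptional* if $f=P(h)$, where $P$ is a real vector-valued polynomial in one variable and $h=\ell_1^a\ell_2^b$. Here $\ell_1,\ell_2$ are independent unit linear forms and $a,b\ge0$ are coprime. This includes all axially symmetric signals and all polynomials in one quadratic form.

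**Proposition 5.** *If $Z_f=Z_{\tilde f}$ and $f$ is not exceptional, then $f$ and $\tilde f$ are congruent.*

*Proof idea.* The tangent space of $Z_f$ at a slice $u$ is spanned by $u'$, $\eta\cos\theta$ and $\eta\sin\theta$, where $\eta$ is the derivative of $f$ across the great circle. If this space determines $\eta$ up to scale, the correspondence between frames is an isometry. Otherwise $u'$ and $\eta$ share all but two linear factors, which forces $f$ to be exceptional. The full proof is in Appendix A.

**Proposition 6.** *If $f,\tilde f$ are exceptional, $Z_f=Z_{\tilde f}$ and $f\sim_{CL}\tilde f$, then they are congruent.*

*Proof idea.* The slice variety determines $P$ up to a complex affine substitution. The top Fourier coefficients then determine $h$ up to sign, and further explicit moments fix the signs. The full proof is in Appendix B.

Propositions 4, 5 and 6 together prove Theorem 2.

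### 2.3 A Linear Bound for Signals with Three Axes

**Theorem 7.** *There is an absolute constant $C$ with the following property. If some component of $f$ has at least three axes and $f\sim_{CL}\tilde f$, then $f$ and $\tilde f$ are congruent.*

Nothing is assumed about $\tilde f$. Among harmonics of degree $d$, which form a space of dimension $2d+1$, those with at most two axes form a set of dimension at most five. The hypothesis holds for every nonconstant signal with tetrahedral, octahedral or icosahedral symmetry, since symmetries permute the axes. It also holds for the signals of Theorem 1, so the bound is tight.

*Proof idea.* We build $Z_f$ by adjoining Fourier coefficients from the highest frequency downward, and show that each step multiplies the degree by only $O(L)$. A dimension count then gives equations of degree $O(L)$ that define the variety near a generic point. Comparing Hilbert functions separates it from any other slice variety. The full proof is in Appendix C.

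For non-exceptional $f$, our proofs use uniformity of the frames only through Lemma 3. In that case both upper bounds remain true when $f$ and $\tilde f$ are observed under unknown, different viewing distributions that have densities.

## 3 Statistical Consequences

### 3.1 Sample Complexity

Suppose we observe $N$ independent slices, each with additive white Gaussian noise of known variance $\sigma^2$. Fix the signal and let $\sigma\to\infty$.

**Corollary 8.** *Every signal can be consistently estimated up to congruence if $N/\sigma^{2k}\to\infty$, where $k=O(L^2)$ in general and $k=O(L)$ under the hypothesis of Theorem 7. Some non-congruent pairs satisfying that hypothesis cannot be distinguished when $N=o(\sigma^{4L-2})$.*

*Proof.* Hermite polynomials give unbiased estimates of the clean moments of order at most $k$, with variance $O(\sigma^{2k}/N)$. The moment map is continuous, and it is proper because the second moment determines $\|f\|_{L^2}$. Its fiber through $f$ is the congruence class of $f$. Hence a signal whose moments are closest to the estimates is consistent.

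For the lower bound, Gaussian mixtures whose compactly supported mixing laws share all moments of order below $k$ have Kullback–Leibler divergence $O(\sigma^{-2k})$ (Bandeira et al., 2020; 2023). Apply this to Theorem 1 and use Pinsker's inequality. ∎

### 3.2 Volumes Without a Bandlimit

**Corollary 9.** *A compactly supported finite signed measure $\varphi$ on $\mathbb R^3$ is determined up to $O(3)$ by the law of its image under $y\mapsto(e_1\cdot y,e_2\cdot y)$.*

*Proof.* Define a signal by $f^{(L)}(x)=\big(\int(x\cdot y)^j\,d\varphi(y)\big)_{0\le j\le L}$. Its slice is a function of the projected measure. If $\tilde\varphi$ has the same projection law, then by Theorem 2 the sets $\{\gamma\in O(3):\tilde f^{(L)}=f^{(L)}\circ\gamma\}$ are nonempty. They are compact and decreasing, so some $\gamma$ lies in all of them. Moments determine compactly supported measures. ∎

If some $f^{(L)}$ is not exceptional, the law is in fact singular with respect to that of every non-congruent volume. Indeed, by Proposition 5 the two slice varieties differ for large $L$, so the slices of one signal almost surely avoid the other variety.

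Singularity can fail otherwise. A projection of the uniform distribution on a centered ellipsoid is determined by its covariance matrix. If the covariance of the ellipsoid has eigenvalues $\lambda_1<\lambda_2<\lambda_3$, the projected eigenvalues have a positive density on $(\lambda_1,\lambda_2)\times(\lambda_2,\lambda_3)$. Nearby ellipsoids therefore have overlapping projection laws.

## 4 Conclusion, Limitations and Future Work

We showed that cryo-EM is identifiable in the worst case, with a polynomial bound on the number of moments. The bound is tight up to a constant whenever one component has three axes. For the remaining signals we prove only the quadratic bound, and we conjecture that $D(L)=\Theta(L)$. The constants $C$ are not explicit, because they come from compactness arguments. We also do not address efficient algorithms, or the dependence of the sample size on the target accuracy.

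## Appendix A. Proof of Proposition 5

Let $u=S_f(g)$, and let $\eta(\theta)$ be the vector with entries $n\cdot\nabla F(e_1\cos\theta+e_2\sin\theta)$, one for each component. Let $X,H,V$ be the left-invariant vector fields that move $(e_1,e_2)$ with velocities $(e_2,-e_1)$, $(n,0)$ and $(0,n)$. Then
$$dS_f(X)=u',\qquad dS_f(H)=\eta\cos\theta,\qquad dS_f(V)=\eta\sin\theta.\tag{2}$$
The top coefficient $n\cdot\nabla F(\xi_+)$ of each entry of $\eta$ is generically nonzero. Indeed, complex frames with the same $\xi_+$ have normals $n+\tau\xi_+$, and $\xi_+\cdot\nabla F(\xi_+)=d\,F(\xi_+)$.

Below, $m,m_i$ denote linear forms and $Q$ a quadratic form in $(\cos\theta,\sin\theta)$. The following condition on $g$ is Zariski closed:
$$mu'=Q\eta\quad\text{for some }(m,Q)\ne0.\tag{$\star$}$$

**Lemma 10.** *If $(\star)$ holds for every $g$, then $f$ is exceptional.*

*Proof.* Fix a component $F$ of degree $d$. Write $x\times\nabla F=\zeta Y_0$, where $Y_0$ has coprime entries. On the plane of a frame, in the coordinates of that frame, $x\times\nabla F=(x_2\eta,-x_1\eta,u')$. A generic plane misses the finitely many projective zeros of $Y_0$, so on it $\zeta=\gcd(u',\eta)$. By $(\star)$, $\deg\zeta\ge d-2$, so $\deg Y_0\le2$.

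Since $x\cdot Y_0=0$, exactness of the Koszul complex gives $Y_0=x\times B$, with $B$ homogeneous of degree at most one. It follows that $\nabla F-\zeta B$ is parallel to $x$. By Euler's identity, on the cone $q=0$ we have
$$\sum_iA_i\frac{\mathrm d\ell_i}{\ell_i}=\frac{\mathrm dF}{F}=d\,\frac{B\cdot \mathrm dx}{B\cdot x}.$$
Each axis meets the conic $q=0$ in two conjugate points, and different axes give different points. The form $B\cdot x$ vanishes at all of them, and has at most four zeros on the conic. So there are at most two axes, and $B\cdot x\equiv\mu\prod_i\ell_i\pmod q$ for a polynomial $\mu$.

The vector $d\,B-\mu\sum_iA_i\big(\prod_{j\ne i}\ell_j\big)\nabla\ell_i$ has degree at most one and is parallel to $x$ on the cone. It is therefore a constant multiple of $x$. Let $h=\prod_i\ell_i^{A_i/\gcd(A)}$. We have shown that $x\times\nabla F$ is parallel to $x\times\nabla h$. By $(\star)$ the ratio $u'/\eta$ is the same for all components, so every component $F$ satisfies $\det(x,\nabla F,\nabla h)=0$.

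For any real form $F$ with this property and $q\nmid F$, Euler's identity gives $\mathrm dF/F=(\deg F/\deg h)\,\mathrm dh/h$ on the cone. The residues of the left side are integers and the exponents of $h$ are coprime, so $j=\deg F/\deg h$ is an integer. Hence $F\equiv ch^j\pmod q$ with $c$ real. Subtract $ch^j$, divide by the largest possible power of $q$, and use induction on the degree. ∎

*Proof of Proposition 5.* By Lemma 10, $(\star)$ fails for generic $g$. In particular the three vectors in (2) are independent, so $\dim Z_f=3$. Near a generic frame there is thus a local biholomorphism $\Phi$ of $G$ with $S_f=S_{\tilde f}\circ\Phi$.

The tangent space at $u$ contains the two planes $\{m\eta\}$ and $\{m\tilde\eta\}$. If they were distinct, they would span the tangent space and meet in a line. We would then have $u'=m_1\eta+m_2\tilde\eta$ and $m_3\eta=m_4\tilde\eta$ with $m_4\neq0$. This gives $m_4u'=(m_1m_4+m_2m_3)\eta$, which is $(\star)$.

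So the planes coincide, and we may write $w\eta=m_1\tilde\eta$ and $w^{-1}\eta=m_2\tilde\eta$. Then $m_1=w^2m_2$, which forces $\eta=\lambda\tilde\eta$ for a scalar function $\lambda$. By (2),
$$\Phi_*X=X,\qquad \Phi_*H=\lambda H,\qquad \Phi_*V=\lambda V.$$
Since $[H,V]=\pm X$, comparing coefficients of $X$ gives $\lambda^2=1$. The map $g\mapsto-g$ fixes $X$ and negates $H$ and $V$. So either $\Phi$ or $-\Phi$ preserves all left-invariant fields and is a left translation. Hence $f=\tilde f\circ\gamma$ for some $\gamma\in O_3(\mathbb C)$.

Polynomial invariants of $O(3)$ are also invariant under $O_3(\mathbb C)$, and they separate real orbits. So $f$ and $\tilde f$ are congruent. ∎

## Appendix B. Proof of Proposition 6

Write $f=P(h)$ and $\tilde f=\tilde P(\tilde h)$, and let $\delta=a+b$. We denote slices of $h$ by $k$.

### B.1 The Polynomials Agree up to Signs

First, $Z_h$ is the closure of the set of all products $m_1^am_2^b$. This is clear for $\delta=1$. Otherwise, by Witt's theorem, $(m_1,m_2)$ is a complex slice of $(\ell_1,\ell_2)$ whenever the difference of their Gram matrices is singular. Replacing $(m_1,m_2)$ by $(\tau^bm_1,\tau^{-a}m_2)$ keeps the product. For generic $m_i$, the determinant of that difference is a Laurent polynomial in $\tau$ with extreme terms $\tau^{2b}$ and $\tau^{-2a}$, so it has a nonzero root. In particular $Z_h$ is a cone, so a prescribed nonzero number is not a critical value of a generic $k\in Z_h$.

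The pairs $(k,\tilde k)$ with $P(k)=\tilde P(\tilde k)$ project densely, with finite fibers, to both $Z_h$ and $Z_{\tilde h}$. Each pair of nonconstant slices parametrizes a component of the curve $P(t)=\tilde P(\tilde t)$. Choose a component that occurs for a family of full dimension.

A branch value of its projection to the $t$-line is a critical value of every $k$ in the family. So this projection branches only over $0$ and $\infty$. If it has degree $e$, then $k$ is the $e$-th power of a rational function of $w$, and $\gcd(a,b)=1$ gives $e=1$. The same holds for the other projection. Since $t=\infty$ corresponds to $\tilde t=\infty$, the component is a line:
$$\tilde k=\alpha k+\beta,\qquad P(t)=\tilde P(\alpha t+\beta).$$
Thus $h$ and $\tilde h$ have the same degree. We can arrange that $\beta=0$:

- If $\delta=1$, this follows from parity.
- If $\delta\ge3$, then $0$ is the only finite value that is critical for generic $k$, so $\beta=0$. The multiplicities of the zeros show that $h$ and $\tilde h$ have the same exponents.
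- If $\delta=2$, we allow $h,\tilde h$ to be arbitrary real quadratic forms that are not multiples of $q$. Add constants to them so that one fixed nonconstant entry of $P$, and the same entry of $\tilde P$, have zero second-highest coefficient. Then $\beta=0$.

Rescale $\tilde h$ by a positive number so that $|\alpha|=1$. The coefficients of $P$ and $\tilde P$ are real, so
$$\tilde f=\sum_j\varepsilon_jP_j\tilde h^j,\qquad \varepsilon_j=\alpha^{-j}\in\{\pm1\}\ \text{ whenever }P_j\ne0 .$$
If $P$ has an odd exponent, then the gcd of its exponents is odd, and so $\tilde f=P(\pm\tilde h)$.

From now on $c_0,c_1,\dots$ refer to one fixed component (the one chosen above when $\delta=2$), and $p$ is its degree in $h$. Put $x_j=c_j/c_0$. Multiplying a polynomial of degree $O(L)$ in the $x_j,\bar x_j$ by $|c_0|^{2N}$, with a suitable $N=O(L)$, gives a polynomial in the slice. Hence $f$ and $\tilde f$ share all the moments used below.

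If $\delta=1$, then $\mathbb E|c_0|^2$ shows that $\tilde h$ is a unit linear form, and we are done if $P$ has an odd exponent. Otherwise both signals are polynomials in the square of a linear form, and we treat them as in the case $\delta=2$.

In the two remaining cases we first show that $\tilde h$ is congruent to $\pm h$. We may then assume $\tilde h=h$, absorbing the sign into $\alpha$. If $\tilde f\ne f$, let $j$ be the largest exponent with $\varepsilon_j=-1$. Take a component whose coefficient $P_j$ is nonzero, and let $y$ be its Fourier coefficient at frequency $j\delta$. Let $k_0$ be the top coefficient of $k$. At each frame, the two signals have the same $|c_0|$ and $x_1$, while
$$y-\tilde y=2P_jk_0^{\,j}.$$

### B.2 The Case $\delta\ge3$

Let $\kappa=\ell_1\cdot\ell_2$, which we may take nonnegative by changing the sign of $\ell_2$. Put $t_i=\ell_i\cdot n$ and $s_i=1-t_i^2$. Let $\psi$ be the angle between the projections of $\ell_1$ and $\ell_2$ onto the plane of the frame, so that $\sqrt{s_1s_2}\cos\psi=\kappa-t_1t_2$.

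**Lemma 11.** *Let $0<\kappa<1$ and $\mu_1,\mu_2\ge0$. If $\phi$ is a nonzero odd polynomial that is nonnegative on $[0,1]$, then $\mathbb E[s_1^{\mu_1}s_2^{\mu_2}\phi(\cos\psi)]>0$.*

*Proof.* Integrate $n$ over great circles through $\ell_1$, with angle $\theta$ from $\ell_1$ and weight $|\sin\theta|$. On such a circle $t_2=\rho\cos(\theta-\theta_0)$, with $\rho>0$ and $\rho\cos\theta_0=\kappa$. Hence $\kappa-t_1t_2=\rho\sin\theta\sin(\theta-\theta_0)$.

The integrand is therefore $\phi_1(\sin\theta)\,\phi_2(\sin(\theta-\theta_0))$, where $\phi_1(x)=x|x|^{2\mu_1}$, and $\phi_2$ is odd and positive almost everywhere on $(0,1)$. Its integral is
$$\int_0^\pi\phi_2(\sin\theta)\big[\phi_1(\sin(\theta_0+\theta))-\phi_1(\sin(\theta_0-\theta))\big]\,d\theta .$$
This is positive because $\phi_1$ is increasing and $\cos\theta_0>0$. ∎

*Determining $h$.* Put $A=ap$ and $B=bp$. If the projections of $\ell_i$ have polar angles $\theta_i$, with $\psi=\theta_1-\theta_2$, then
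$$k_0=2^{-\delta}s_1^{a/2}s_2^{b/2}e^{-i(a\theta_1+b\theta_2)},\qquad x_1=Ae^{2i\theta_1}+Be^{2i\theta_2}.$$
Thus $|x_1|^2=(A+B)^2-4AB\sin^2\psi$. The ratio $\mathbb E|c_1|^2/\mathbb E|c_0|^2$ therefore determines $U/U_0$, where
$$U=\mathbb E[s_1^As_2^B\sin^2\psi],\qquad U_0=\mathbb E[s_1^As_2^B].$$

Let $\Gamma=s_1s_2\sin^2\psi=s_1s_2-(\kappa-t_1t_2)^2$. The pair $(t_1,t_2)$ has density $(2\pi)^{-1}\Gamma^{-1/2}$ on $\{\Gamma>0\}$. So $U=(2\pi)^{-1}\int s_1^{A-1}s_2^{B-1}\Gamma_+^{1/2}\,dt_1dt_2$, and Lemma 11 gives
$$\frac{dU}{d\kappa}=-\mathbb E\big[s_1^{A-1/2}s_2^{B-1/2}\cos\psi\big]<0\qquad(0<\kappa<1).$$
Also, $U_0$ is nondecreasing in $\kappa$. Indeed, on each circle parallel to the plane of $\ell_1,\ell_2$, it is the correlation at lag $\arccos\kappa$ of two even, $\pi$-periodic functions that increase on $[0,\pi/2]$.

So $U/U_0$ determines $\kappa$, and then $\mathbb E|c_0|^2$ determines the scale of $\tilde h$. Hence $\tilde h$ is congruent to $\pm h$.

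*Determining the signs.* If $j\delta$ is odd, then $\tilde f(x)=P(-h(x))=f(-x)$. Otherwise
$$k_0^jx_1^{j\delta/2}=|k_0|^j\,e^{ij(b-a)\psi/2}\big(Ae^{i\psi}+Be^{-i\psi}\big)^{j\delta/2}.$$
The real part of this is $|k_0|^j(\cos\psi)^{\chi}\,\pi_0(|x_1|^2)$, where $\chi\in\{0,1\}$ has the parity of $jb$. The polynomial $\pi_0$ has degree $O(L)$, and it is nonzero, as one sees at $\psi=0$.

Now compare the expectations of $\operatorname{Re}(y\,x_1^{j\delta/2})\,\pi_0(|x_1|^2)\,|c_0|^{2N}$ for the two signals. Their difference is a nonzero multiple of $\mathbb E[s_1^{\mu_1}s_2^{\mu_2}(\cos\psi)^\chi\pi_0^2]$, with $\mu_i\ge0$. By Lemma 11 it vanishes only if $\chi=1$ and $\kappa=0$. In that case $j$ and $b$ are odd. Then $\tilde f=P(-h)$, and the reflection that reverses $\ell_2$ carries $h$ to $-h$.

### B.3 The Case $\delta=2$

Write $k=k_0w^2+k_1+\bar k_0w^{-2}$ and $\varrho=|k_0|^2$. Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $h$. The eigenvalues $k_1\pm2\sqrt\varrho$ of its restriction interlace them. Hence $k_1\to\lambda_2$ as $\varrho\to0$, and $k_1\to(\lambda_1+\lambda_3)/2$ as $4\sqrt\varrho$ approaches its maximum $\lambda_3-\lambda_1$. It follows that
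$$\mathbb E[k_1\mid\varrho]\equiv c\quad\Longrightarrow\quad h-2cq\ \text{ is congruent to }-h.\tag{$\ast$}$$

We need a uniform bound on sign changes. Volumes in a semialgebraic family are definable in $\mathbb R_{\mathrm{an,exp}}$ (Comte et al., 2000), and this structure is o-minimal (van den Dries et al., 1994). So the continuous functions
$$t\mapsto \mathbb P(\varrho>t)-\mathbb P(\tilde\varrho>t),\qquad t\mapsto\mathbb E[(k_1-c)\mathbf 1_{\varrho>t}]$$
have at most $N_0$ intervals of monotonicity, with $N_0$ independent of $h$, $\tilde h$ and $c$. The associated signed measures thus change sign at most $N_0$ times.

Multiply one of these measures by a weight that has at most one zero on $(0,\infty)$. If the result annihilates $t^{pN}$ for $N_0+2$ consecutive values of $N$, then the measure is zero. To see this, integrate against a polynomial in $t^p$ with the same sign changes.

*Determining $h$.* Expanding $P(k)$ gives
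$$c_0=P_pk_0^p,\qquad x_1=\frac{pk_1}{k_0},\qquad \Xi:=x_2-\frac{p-1}{2p}x_1^2=\frac{p\varrho+P_{p-2}/P_p}{k_0^2},$$
with $P_{-1}=0$. The moments of $|c_0|^2$ show that $\varrho$ and $\tilde\varrho$ have the same law. The maximum of $\varrho$ gives $\lambda_3-\lambda_1$, and by Schur's lemma its mean gives $\sum_{i<l}(\lambda_i-\lambda_l)^2$. These determine the unordered pair of eigenvalue gaps. After a rotation and possibly a sign change, $\tilde h=h-2cq$ for some $c$.

The moments $\mathbb E[|x_1|^2|c_0|^{2N}]$ now give $c\,\mathbb E[(k_1-c)\varrho^{pN-1}]=0$. So either $c=0$ or $(\ast)$ applies. In both cases $\tilde h$ is congruent to $\pm h$.

*Determining the signs.* If $j$ is even, the expectations of $y\,x_1^j|c_0|^{2N}$ differ by a nonzero multiple of $\mathbb E[k_1^j\varrho^{pN}]>0$, a contradiction. If $j$ is odd, then $\tilde f=P(-h)$, and $\Xi$ is the same for both signals. The expectations of $y\,x_1\,\Xi^{(j-1)/2}|c_0|^{2N}$ give
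$$\mathbb E\big[k_1\,(p\varrho+P_{p-2}/P_p)^{(j-1)/2}\varrho^{pN}\big]=0$$
for $N_0+2$ consecutive values of $N$. Hence $\mathbb E[k_1\mid\varrho]\equiv0$, and by $(\ast)$, $h$ is congruent to $-h$. ∎

## Appendix C. Proof of Theorem 7

We may assume that $L$ is the largest degree of a component. For a fixed component of degree $d$ we write $x_j=c_j/c_0$, with $x_j=0$ for $j>d$.

### C.1 Three Axes Give Three Independent Ratios

**Lemma 12.** *There is an absolute constant $J$ such that, if $F$ has at least three axes, then three of $x_1,\dots,x_J$ are algebraically independent.*

*Proof.* Suppose they are not. We first claim that, for generic $g$, some $mu'-Q\eta$ with $m\ne0$ has its top $J+1$ Fourier coefficients equal to zero.

If $(c_0,\dots,c_J)$ has rank at most two, the claim follows from (2). If it has rank three, the closure of its image is the whole cone over the image of $(x_1,\dots,x_J)$. So $F$ and $2F$ have the same truncated slice variety. For $J\ge2$, the proof of Proposition 5 applies to truncated slices, because the top coefficient of $\eta$ is nonzero. It yields either the claim or $F\equiv2F\circ\gamma\pmod q$ with $\gamma\in O_3(\mathbb C)$. The latter is impossible, since the invariant quadratic form is positive on the real top harmonic of $F$.

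Fix a generic point $\xi$ of the conic. The field $Y=x\times\nabla F$ is nonzero there. By the claim, on a generic line through $\xi$, it is parallel to order $J$ to a nonzero polynomial vector of degree at most two. We show that, for large $J$, it is parallel to order $10$ at $\xi$ to a single quadratic vector form $Y_0$ with $Y_0(\xi)\ne0$.

Consider first a formal germ that satisfies the hypothesis to all orders. Use affine coordinates $s\in\mathbb C^2$ centered at $\xi$, and normalize one entry of the germ to be $1$. The other entries, evaluated at $zs$, lie in $\mathbb C[s][[z]]$. They are rational in $z$, with numerators and a common denominator of degree at most two.

Fatou's lemma says that a rational power series over a unique factorization domain has a reduced denominator with constant term $1$ and coefficients in that domain. By uniqueness, the reduced numerators and denominator are invariant under $(z,s)\mapsto(z/\tau,\tau s)$. So they are polynomials of degree at most two in $zs$, as required.

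The hypotheses and the negated conclusion are countably many constructible conditions on Taylor coefficients. Over $\mathbb C$, an inconsistent countable family of such conditions has an inconsistent finite subfamily. This gives an absolute $J$.

Now the cubic $x\cdot Y_0$ vanishes to order $10$, so it is zero, and $Y_0=x\times B$ with $B$ linear. Let $v(\alpha)$ be a quadratic parametrization of the conic such that $p(\alpha)=F(v(\alpha))$ has full degree. As in Lemma 10,
$$(B(v)\cdot v)\,p'-d\,(B(v)\cdot v')\,p$$
vanishes to order at least $9$ at our point, and $B(v)\cdot v\ne0$ there.

The point was generic, so the nine polynomials $\alpha^jp'$ ($0\le j\le4$) and $\alpha^jp$ ($0\le j\le3$) have zero Wronskian. They are linearly dependent, so $p'/p$ has at most four poles. But three axes give six distinct roots of $p$, a contradiction. ∎

### C.2 Equations from Degree Growth

Let $W\subset\mathbb C^\nu$ be a union of irreducible threefolds, of total degree $\Delta$. Let $H_W(K)$ be the dimension of the space of polynomials of degree at most $K$ restricted to $W$. We say that $W$ is *cut out in degree $k$* if its equations of degree at most $k$ have Jacobian rank $\nu-3$ at a generic point of each component.

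**Lemma 13** (Chardin, 1989; Chardin and Philippon, 1999). *We always have $H_W(K)\le\Delta\binom{K+3}3$. If $W$ is cut out in degree $k$, then $H_W(K)\ge\Delta\binom{K-\nu k+3}3$ for $K\ge\nu k$.*

*Proof.* The upper bound is Chardin's theorem. For the lower bound, three generic hyperplanes meet $W$ in $\Delta$ points. These are nondegenerate zeros of $\nu$ polynomials $g_i$ of degree at most $k$. At one such point $z$, write $g_i(x)=\sum_jg_{ij}(x)(x_j-z_j)$. Then $\det(g_{ij})$ has degree at most $\nu k$, is nonzero at $z$, and vanishes at the other points. So the points impose independent conditions in degree $\nu k$. Now apply $H_W(K)-H_W(K-1)\ge H_{W\cap\text{hyperplane}}(K)$ three times. ∎

A *system* is a finite list $\mathcal A$ of rational functions on $G$ whose image has a three-dimensional closure $W(\mathcal A)$. Write $\deg\mathcal A=\deg W(\mathcal A)$. Adding functions cannot decrease this degree.

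**Lemma 14.** *Let $\mathcal A\subset\mathcal B$ be systems of bounded length. If $W(\mathcal A)$ is cut out in degree $O(L)$ and $\deg\mathcal B=O(L)\deg\mathcal A$, then $W(\mathcal B)$ is cut out in degree $O(L)$.*

*Proof.* Let $K$ be a large multiple of $L$, and let $y\in\mathcal B\setminus\mathcal A$. By Lemma 13, the polynomials of degree at most $K$ on $W(\mathcal A)\times\mathbb C$ have dimension $\Omega(K^4\deg\mathcal A)$. This exceeds $H_{W(\mathcal B)}(K)$. So $y$ satisfies a nontrivial relation of degree at most $K$ over the coordinate ring of $W(\mathcal A)$. One of least degree in $y$ has a generically nonzero $y$-derivative. Adding one such relation for each $y$ gives a block triangular Jacobian of the required rank. ∎

**Lemma 15.** *Let $\mathcal A_0\subset\dots\subset\mathcal A_r$ be systems with $|\mathcal A_0|=3$, $\deg\mathcal A_{i+1}=O(L)\deg\mathcal A_i$ and $\deg\mathcal A_r=O(L^3)$. Then there is a bounded list $\mathcal B$ of linear combinations of $\mathcal A_r$ such that $\deg\mathcal B=\deg\mathcal A_r$ and $W(\mathcal B)$ is cut out in degree $O(L)$.*

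*Proof.* Let $\rho=O(L)$ bound the ratios, with $\rho\ge2L$. From each system, jump to the last one whose degree is at most $\rho$ times larger. Two consecutive jumps multiply the degree by more than $\rho$, so there are boundedly many jumps. Start from $W(\mathcal A_0)=\mathbb C^3$. At each jump adjoin four generic linear combinations of the new system, which attain its degree, and apply Lemma 14. ∎

### C.3 Constructing the Chain

**Proposition 16.** *Suppose three of $x_1,\dots,x_J$ are algebraically independent for some component $F$. Then there is a chain as in Lemma 15, consisting of ratios $x_j$ and Fourier coefficients, whose last system has degree $\Omega(L^2)$.*

*Proof.* Choose a quadratic parametrization of the conic with $v(\alpha)\cdot v(\beta)=(\alpha-\beta)^2/2$. The formulas
$$\xi_+=\lambda v(\alpha),\qquad \xi_-=\lambda^{-1}t^2v(\beta),\qquad \beta=\alpha+1/t$$
give birational coordinates $(\alpha,t,\lambda)$ on $G$. In these coordinates,
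$$c_j=\lambda^{d-2j}A_j(\alpha,t),\qquad A_j=t^{2j}C_j(\alpha,\beta),\qquad C_j=\tfrac1{j!}(v(\beta)\cdot\nabla)^jF(v(\alpha)).\tag{3}$$
For $j\le d$, the polynomial $A_j$ has degree at most $2d$ in $\alpha$. It has degree exactly $2j$ in $t$, with leading coefficient $\binom djF(v(\alpha))$. From $v'(\alpha)+v'(\beta)=2(v(\beta)-v(\alpha))/(\beta-\alpha)$ and Euler's identity we get
$$\partial_\alpha C_j+\partial_\beta C_{j+1}=\frac{2}{\beta-\alpha}\big((j+1)C_{j+1}-(d-j)C_j\big).\tag{4}$$

We bound degrees from above by the multihomogeneous Bézout inequality in $(\alpha,t,\lambda)$. For lower bounds, fix a generic $\alpha$, and let $\Pi(\mathcal A)$ be the closure of the image of the $(t,\lambda)$-plane.

Suppose $\mathcal A$ contains $x_1,\dots,x_J$, which have bounded degree in $(t,\lambda^{-1})$. Then $\Pi(\mathcal A)$ is a surface, and the plane covers it with bounded degree. Moreover, some polynomial of bounded degree in $x_1,\dots,x_J$ vanishes on $\Pi(\mathcal A)$ but not on $W(\mathcal A)$. Bézout's inequality gives
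$$\deg\mathcal A=\Omega(\deg\Pi(\mathcal A)).\tag{5}$$

Call $i\ge J$ *terminal* if there is a nonzero $\xi_0$ with $q(\xi_0)=0$ such that $q$ divides $(\xi_0\cdot\nabla)^jF$ for all $i\le j\le2i$. Let $I$ be the least terminal index, so $I\le\max\{J,d+1\}$. Put $\mathcal A_i=(x_1,\dots,x_{2i})$. By (3), $\deg\mathcal A_i=O(Li^2)$.

*Step 1: $\deg\mathcal A_i=\Omega(i^2)$ for $J\le i\le I$.* By monotonicity we may assume $i<I$, so that $i\le d$. Take a zero of $A_i(\alpha,\cdot)$, and let $\mu_j$ be the order of $A_j$ there. We claim that either $\mu_j=0$ for some $j\in[i,2i]$, or $\mu_{2i}=\mu_i$.

If the zero lies on a curve $\beta=\text{const}$ (possibly $\infty$) along which $A_i$ vanishes, the first alternative holds because $i$ is not terminal. Otherwise both $\partial_\alpha$ and $\partial_\beta$ are transverse to the zero curve. Then (4) shows that consecutive positive orders are equal, which proves the claim.

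Let $N$ be divisible by every $j\in[i,2i]$. For generic constants $\gamma_j$, put
$$\phi=x_i^{-N/i}\sum_{j=i}^{2i}\gamma_jx_j^{N/j}.$$
This is a function of $t$ alone. By the claim, it has a pole of order at least $N\mu_i/(2i)$ at each zero of $A_i$. The orders $\mu_i$ sum to $2i$, so $\deg\phi\ge N$.

A generic level set of $\phi$ thus contains at least $N$ lines $t=\text{const}$. Their images are $\Omega(N)$ distinct curves, since $(x_j/x_1^j)_{j\le J}$ is a nonconstant function of $t$ of bounded degree. Each curve has degree at least $i$. All of them lie in a proper section of $\Pi(\mathcal A_i)$ by a hypersurface of degree $N/i$. Therefore $(N/i)\deg\Pi(\mathcal A_i)=\Omega(Ni)$, and (5) finishes the step.

*Step 2: the ratios in $\mathcal A_I$ have degree $O(I)$.* After a real rotation, $\xi_0\cdot\nabla$ is a multiple of $\partial_z$, where $z,\bar z,\ell$ are linear coordinates with $q=z\bar z+\ell^2$. Terminality gives $q^{I+1}\mid\partial_z^IF$. Since $F$ is real, also $q^{I+1}\mid\partial_{\bar z}^IF$. Both statements hold separately for each azimuthal frequency of $F$.

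Set $\ell=1$ and $s=z\bar z$, and write the part of frequency $m\ge I$ as $z^mE(s)$. Then $E$ and $s^mE$ agree, to order $2I+1$ at $s=-1$, with polynomials $E_1$ and $E_2$ of degree less than $I$. The polynomial $s^mE_1-E_2$ has at most $2I$ terms and a nonzero root of multiplicity at least $2I+1$, so it is zero. Since $m\ge I$, this gives $E_1=0$. Negative frequencies follow by conjugation.

Hence, modulo $q^{2I+1}$, the form $F$ has only frequencies $|m|<I$, and
$$F\equiv\ell^{d'}F_0\pmod{q^{2I+1}},\qquad \deg F_0\le5I.$$
The coefficients $c_0,\dots,c_{2I}$ depend only on this residue. So the functions in $\mathcal A_I$ have the common denominator $\ell(v(\alpha))^{2I}F_0(v(\alpha))\lambda^{4I}$. This denominator and all the numerators have degree $O(I)$ in each variable.

*Step 3: adjoining a component of degree $L$.* Let $c_j^*$ be the coefficients of such a component. Put $\mathcal B_M=\mathcal A_I\cup\{c_0^*,\dots,c_M^*\}$ for $0\le M\le L$.

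Given three generic affine equations in $\mathcal B_0$, we can eliminate $c_0^*$ from two of them. By Step 2, these two have degree $O(I)$ in each variable, while the third has degree $O(L)$. So $\deg\mathcal B_0=O(LI^2)$. For general $M$, formula (3) gives $\deg\mathcal B_M=O(L^2(I+M))$.

On the $(t,\lambda)$-plane, $c_0^*$ is a nonzero multiple of $\lambda^L$. The map $(c_0^*,c_M^*)$ to $\mathbb C^2$ therefore has degree $2LM$ for $M\ge1$. Likewise $(c_0^*,x_{\min(I,d)})$ has degree $2L\min(I,d)=\Omega(LI)$. By (5), $\deg\mathcal B_M=\Omega(L(I+M))$.

The required chain consists of three independent ratios, followed by $\mathcal A_J,\dots,\mathcal A_I$ and then $\mathcal B_0,\dots,\mathcal B_L$. ∎

### C.4 Conclusion of the Proof

By Lemma 12, three ratios $x_j$ with $j\le J$ are independent for some component of $f$. They are also independent for $\tilde f$. Otherwise, by (3) and Bézout's inequality, their image would lie in a hypersurface of degree $O(L)$, and Lemma 3 would transfer that equation to $f$.

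Apply Proposition 16 and Lemma 15 to each signal. This gives two bounded systems, each of degree $\Omega(L^2)$ and cut out in degree $O(L)$. Their members have the form $\Lambda_1/c_0+\Lambda_2$, with $\Lambda_1,\Lambda_2$ linear in the slice. Let $\mathcal L$ list $c_0$, all these $\Lambda_i$, and four generic linear functions of the slice.

Adjoining $\mathcal L$ to either system gives a system of degree $O(L^3)$, so Lemma 14 applies. Substitute for the rational coordinates and clear denominators. This shows that the closures $W,\tilde W\subset\mathbb C^\nu$ of the images of $Z_f,Z_{\tilde f}$ under $\mathcal L$ are both cut out in some degree $k=O(L)$, where $\nu$ is bounded.

Let $K=5\nu k$, and take $C$ with $CL\ge2K$. By Lemma 3, $W$ and $\tilde W$ have the same equations up to degree $K$. Hence $W\cup\tilde W$ is cut out in degree $k$, and
$$H_{W\cup\tilde W}(K)=H_W(K)=H_{\tilde W}(K).$$
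If $W\ne\tilde W$, Lemma 13 would give
$$(4/5)^3\,(\deg W+\deg\tilde W)\le\min\{\deg W,\deg\tilde W\},$$
which is false because $(4/5)^3>1/2$. So $W=\tilde W$.

A generic projection to $\mathbb C^4$ keeps distinct irreducible threefolds distinct, so $Z_f=Z_{\tilde f}$. Finally, every component of an exceptional signal has at most two axes. Thus $f$ is not exceptional, and Proposition 5 completes the proof. ∎
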